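\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pr}{\medskip\noindent{\bf Proof}\ }
\newcommand{\done}{\hspace*{\fill}$\Box$\medskip}

\begin{document}
\title{On the $T$-test for an arbitrary distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $T$-test is not uniformly valid as a test for the mean. We show that it is valid for every distribution and every sample size if the critical value is increased by a constant factor and the mean is very slightly trimmed.

For any distribution there is a non-random centre $\theta$ such that the self-normalised sum centred at $\theta$ exceeds $x$ in absolute value with probability at most $2e^{-x^2/e}$. The centre is the mean of the distribution after a mass of at most $x^2/(en)$ has been removed. The constant $1/e$ in the exponent cannot be improved by any choice of the centre.

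More generally, we find the minimax type-I error of Hotelling's test in $\R^d$, up to a polynomial factor, for all $n$ and $d$. In high dimension the critical value that serves all distributions is asymptotic to $d\ln(d/\alpha)$.

We also justify a generalised $T$-test of the kind proposed by Novak. It uses the normal critical value whenever the \emph{sample} Lyapunov ratio is at most $\delta$. As a test for the centre, it has size at most $\alpha+C_\alpha\delta$, uniformly over all distributions.
\end{abstract}

\section{Introduction}

Let $X,X_1,\dots,X_n$ be independent and identically distributed (i.i.d.) random variables (r.v.s). Set
$$ \hat X=n^{-1}\sum_{i=1}^nX_i,\qquad \hat\sigma_n^2=n^{-1}\sum_{i=1}^n(X_i-\hat X)^2 . $$
The $T$-test rejects the hypothesis $\{\E X=a\}$ if Student's statistic $t_n(a)=(\hat X-a)\sqrt n/\hat\sigma_n$ is large in absolute value. Equivalently, one can use the self-normalised sum
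$$ t_n^*(a)=\sum_{i=1}^n(X_i-a)\Big/\Big(\sum_{i=1}^n(X_i-a)^2\Big)^{1/2}\qquad(0/0:=0), $$
since $t_n=t_n^*/\sqrt{1-t_n^{*2}/n}$. We write $\Phi$ for the standard normal distribution function, and $\Phi_c=1-\Phi$.

Novak \cite{N} has shown that neither normal nor Student's approximation to the law of $t_n^*(\E X)$ holds uniformly over bounded zero-mean unit-variance distributions. His example is a two-point law with an atom of order $1/n$. He proposes a generalised $T$-test, in which one first checks from the sample that an approximation is applicable.

No such check can rescue the test as a test for the mean. By moving a mass $n^{-2}$ far away one changes the mean arbitrarily and the law of the sample hardly at all. This is the argument of Bahadur and Savage \cite{BS}. See Romano \cite{Ro} for its consequences for the $T$-test, and Hammouda, Minsker and Ndaoud \cite{HMN} for recent refinements.

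These negative results concern a parameter that depends on events too rare to be observed. They leave three questions open.
\begin{enumerate}
\item Is there, for every distribution, a non-random number that Student's interval covers with high probability? How is it related to the mean?
\item What critical value does this require, and which distribution is the worst?
\item Does a check based on the sample justify the normal critical value for that number?
\end{enumerate}

The purpose of this article is to answer them. Given $0<x<\sqrt n$, we construct for every distribution a centre $\theta$ such that
\begin{equation}\label{main}
\p(|t_n^*(\theta)|\ge x)\le 2e^{-x^2/e}.
\end{equation}
It is the mean of the distribution after a mass of at most $x^2/(en)$ has been removed. Up to a factor of order $x$ in the probability, a two-point law of Novak's type is the least favourable among \emph{all} distributions. Both facts extend to $\R^d$. The answer to the third question is positive, with an error of the Berry--Esseen order.

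Known bounds for $t_n^*$ restrict the distribution or depend on it. For symmetric r.v.s one has $\p(|t_n^*(0)|\ge x)\le2e^{-x^2/2}$; see Efron \cite{Ef}, and Pinelis \cite{Pi} for sharper and multivariate results. The bounds of Bentkus and G\"otze \cite{BG} and Jing, Shao and Wang \cite{JSW} involve population moments. Shao \cite{Sh97} found the large deviation rate for a fixed distribution. Gin\'e, G\"otze and Mason \cite{GGM} showed that a stochastically bounded sequence $\{t_n^*(0)\}$ is sub-Gaussian, with constants depending on the distribution.

Closer in spirit are the universal laws of the iterated logarithm of Griffin and Kuelbs \cite{GK} and de la Pe\~na, Klass and Lai \cite{PKL}. In \cite{PKL} the sum is centred by truncated expectations, but the truncation level depends on the sample, so the centring is not a parameter. Level-dependent substitutes for the mean are implicit in the work of Catoni \cite{Ca} and Devroye et al.\ \cite{DLLO}, who replace $\hat X$ by another estimator. Here the statistic is left as it is.

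Our centre is an $M$-functional of location and scatter in the sense of Maronna \cite{Ma}. The proof of its existence follows the ideas of Kent and Tyler \cite{KT} (see also \cite{DSW}), and the proof of uniqueness uses geodesic convexity (cf.\ \cite{Wi}). The probabilistic tool is the matrix Chernoff method of Tropp \cite{Tr}. The new point is the choice of the functional: it makes the matrix moment generating function diagonal, and the resulting bound coincides with the one for a multinomial distribution.

Section 2 defines the centre and states the main inequality. Section 3 shows that the inequality is sharp. Section 4 deals with the generalised test. All proofs are in Section 5.

\section{What the $T$-test tests}

In this section and the next, $X$ takes values in $\R^d$ and has an arbitrary distribution. For $a\in\R^d$ put
\begin{equation}\label{R}
R_n(a)=n-\min_{c\in\R^d}\sum_{i=1}^n\big(1-\langle c,X_i-a\rangle\big)^2 .
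\end{equation}
By the least squares formula, $R_n(a)=S^{\top}\big(\sum_i(X_i-a)(X_i-a)^{\top}\big)^{+}S$, where $S=\sum_i(X_i-a)$ and $+$ denotes the pseudo-inverse. Thus $R_n=t_n^{*2}$ if $d=1$. In general, $R_n/(1-R_n/n)$ is Hotelling's statistic (with divisor $n$ in the sample covariance).

We call $\theta$ an \emph{$\ve$-trimmed mean} of $X$ if
$$ \theta=\E\,w(X)X\big/\E\,w(X) $$
for a measurable function $w$ such that $0\le w\le1$, $\E\,w(X)\ge1-\ve$ and $\E\,w(X)|X|<\infty$.

Fix $b\in(0;1/d)$ and $s>0$, and let
$$ g(t)=(1-e^{-t})/t,\qquad g(0)=1. $$
Among the non-empty affine subspaces $U\subset\R^d$ that maximise
$$ f(U)=\p(X\in U)-b\dim U, $$
choose one of the least dimension $k$. If $X$ has a density, then $U=\R^d$.

We call $\theta\in U$ a \emph{$(b,s)$-centre} of $X$ if there is a linear isomorphism $B:U-\theta\to\R^k$ such that $Y=B(X-\theta)$ obeys
\begin{equation}\label{M}
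\E\big[g(s+|Y|^2)\,Y;\,X\in U\big]=0,\qquad
\E\big[g(s+|Y|^2)\,YY^{\top};\,X\in U\big]=bI_k .
\end{equation}
If $k=0$, this means that $U=\{\theta\}$.

\begin{proposition}\label{P1}
Every distribution has a $(b,s)$-centre, and every $(b,s)$-centre is a $db$-trimmed mean. The centre is unique if $(1-e^{-s})(1-db)\ge b$.
\end{proposition}

The definition is affine invariant. Hence, under the last condition, the centre is an affine equivariant functional defined on all distributions. In particular, it equals the centre of symmetry if there is one.

\begin{theorem}\label{T2}
Let $\theta$ be a $(b,s)$-centre of $X$. Then for all $n\ge1$ and $y>0$
\begin{equation}\label{ineq}
\p(R_n(\theta)\ge y)\le d(1-b)^n+e^{-sy}\big(1+db(e^s-1)\big)^n .
\end{equation}
\end{theorem}

Let $u_d>1$ be the root of the equation $u\ln u-u+1=1/d$, and put $\kappa_d=du_d$. Then
$$ \kappa_1=e,\quad \kappa_2\approx4.31,\quad \kappa_3\approx5.76,\quad \kappa_d=d+\sqrt{2d}+O(1). $$
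Taking $b=\lambda/n$, where $0<\lambda<n/d$, and $s=\ln u_d$ in (\ref{ineq}), we get
\begin{equation}\label{kappa}
\p(R_n(\theta)\ge\kappa_d\lambda)\le(d+1)e^{-\lambda}.
\end{equation}
For $d=1$ this is (\ref{main}). In other words, Student's interval
$$ \hat X\pm x\hat\sigma_n\big/\sqrt{n-x^2} $$
covers $\theta$ with probability at least $1-2e^{-x^2/e}$. For instance, if $n\ge11$, then $x=3.17$ gives a $95\%$ interval for every distribution, and the trimmed mass is at most $3.7/n$.

\medskip
{\it Remark 1}. Let $d=1$ and $\E|X|^r<\infty$, where $r>1$. By H\"older's inequality, any $\ve$-trimmed mean obeys
\begin{equation}\label{bias}
|\theta-\E X|=\frac{|\E(1-w(X))(X-\E X)|}{\E\,w(X)}\le\frac{\ve^{1-1/r}}{1-\ve}\,\big(\E|X-\E X|^r\big)^{1/r}.
\end{equation}

\section{A least favourable distribution}

One might hope that a different centre would permit a smaller critical value. To settle this, we allow the centre to be any function of the distribution, the sample size and the critical value. The minimax type-I error is
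$$ \alpha_{n,d}(y)=\sup_{{\cal L}(X)}\ \inf_{a\in\R^d}\p(R_n(a)\ge y). $$

Let $e_1,\dots,e_d$ be the standard basis of $\R^d$. Consider the distribution
\begin{equation}\label{ex}
\p(X=e_j)=b\quad(1\le j\le d),\qquad \p(X=0)=1-db .
\end{equation}
For $d=1$ this is, up to an affine map, the distribution used in \cite{N}.

The two terms in (\ref{ineq}) correspond to the two ways in which the test can fail for (\ref{ex}). A point $a$ with $a_j\ne0$ is rejected whenever $e_j$ is absent from the sample. The point $a=0$ is rejected whenever at least $y$ observations are non-zero.

Denote $K(p,q)=p\ln(p/q)+(1-p)\ln((1-p)/(1-q))$. Given $p\in(0;1)$, the equation
\begin{equation}\label{root}
-\ln(1-b)=K(p,db)
\end{equation}
has exactly one root $b\in(0;p/d)$, since its left side increases from $0$ while its right side decreases from $\infty$ to $0$. Let $\Lambda_d(p)$ be the common value of the two sides at this root. In particular,
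$$ \Lambda_1(p)=\ln\big(1+p(1-p)^{(1-p)/p}\big)\sim p/e\qquad(p\to0). $$

\begin{theorem}\label{T3}
For all integers $d\ge1$ and $1\le y<n$
$$ (8y)^{-1/2}\,e^{-n\Lambda_d(y/n)}\le\alpha_{n,d}(y)\le(d+1)\,e^{-n\Lambda_d(y/n)} . $$
The lower bound is delivered by a distribution of the form (\ref{ex}).
\end{theorem}

The smallest critical value that serves all distributions at level $\alpha$ is
$$ y_{n,d}(\alpha)=\inf\{y:\alpha_{n,d}(y)\le\alpha\}. $$

\begin{theorem}\label{T4}
Let $0<\alpha\le1/2$. For all $n$ and $d$
$$ y_{n,d}(\alpha)\le\kappa_d\ln((d+1)/\alpha). $$
As $d/\alpha\to\infty$,
$$ \liminf_{n\to\infty}y_{n,d}(\alpha)\ge(1-o(1))\,\kappa_d\ln((d+1)/\alpha). $$
\end{theorem}

Thus, if $d=1$ and $\alpha$ is small, the normal critical value has to be multiplied by about $\sqrt{e/2}\approx1.166$. In high dimension the price is larger. At a fixed level the $\chi^2$ critical value is asymptotic to $d$, and the same holds for symmetric distributions \cite{Pi}. For arbitrary distributions $d\ln d$ is needed.

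\medskip
{\it Remark 2}. The amount of trimming in (\ref{main}) is nearly minimal. Take (\ref{ex}) with $d=1$ and $b>\ve$. Every $\ve$-trimmed mean is then non-zero, so it is rejected with probability at least $(1-b)^n$, whatever the critical value $x\le\sqrt n$. Hence level $\alpha$ requires $\ve\ge1-\alpha^{1/n}\sim n^{-1}\ln(1/\alpha)$. Inequality (\ref{main}) uses $\ve=n^{-1}\ln(2/\alpha)$.

\medskip
{\it Remark 3}. Take (\ref{ex}) with $d=1$ and $b=2/n$. Lemma \ref{L6} below shows that, for large $n$, the usual critical value $1.96$ rejects \emph{every} number $a$ with probability greater than $0.135$. With $b=2.8/n$ the critical value $\sqrt6$ rejects every $a$ with probability greater than $0.06$. So for large $n$ the universal $5\%$ critical value for $|t_n^*|$ lies between $2.44$ and $3.17$.

\section{A generalised test}

Let $d=1$. The critical value in (\ref{main}) is needlessly large if normal approximation is accurate. Novak \cite{N} suggests deciding this by substituting estimated moments into a Berry--Esseen bound. With sample moments, his criterion is, up to constant factors, the sample Lyapunov ratio
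$$ L_n=\sum_{i=1}^n|X_i-\hat X|^3\Big/\Big(\sum_{i=1}^n(X_i-\hat X)^2\Big)^{3/2} $$
(we put $L_n=\infty$ if $\hat\sigma_n=0$). The substitution needs a justification, since $L_n$ can be small while the population moments are huge or infinite.

Fix $\alpha\in(0;1)$, $\lambda>0$ and $\delta>0$, and let $z=\Phi_c^{-1}(\alpha/2)$. The \emph{generalised $T$-test} rejects a value $a$ if $|t_n^*(a)|\ge\hat c$, where
$$ \hat c=\begin{cases} z & \text{if } L_n\le\delta,\\ \sqrt{e\lambda} & \text{if } L_n>\delta.\end{cases} $$

\begin{theorem}\label{T5}
There is an absolute constant $A$ with the following property. Let $\lambda\ge A\ln(e/\alpha)$ and $n\ge3\lambda$. Let $X$ have an arbitrary distribution, and let $\theta$ be its $(\lambda/n,1)$-centre. Then for every $\delta>0$
\begin{equation}\label{gen}
\p(|t_n^*(\theta)|\ge\hat c)\le\alpha+A\lambda^2\delta .
\end{equation}
\end{theorem}

By Proposition \ref{P1}, this $\theta$ is unique and is a $(\lambda/n)$-trimmed mean. The right-hand side of (\ref{gen}) contains no characteristic of the distribution.

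Take $\lambda=A\ln(e/\alpha)$, and let $\delta=\delta_n\to0$, $\delta_n\sqrt n\to\infty$. Then the test has asymptotic level $\alpha$ uniformly over all distributions, and its critical value is bounded in $n$.

Nothing is lost in regular cases. If the distribution is fixed and non-degenerate and $\E|X|^3<\infty$, then $L_n\sqrt n$ converges almost surely to a finite limit. Hence eventually $\hat c=z$, and the test is the classical one. Moreover, $\theta-\E X=O(n^{-2/3})$ by (\ref{bias}), which is negligible compared with the length of the interval.

\medskip
{\it Remark 4}. The order of (\ref{gen}) in $\delta$ cannot be improved. If $\p(X=\pm1)=1/2$, then $\theta=0$, and $L_n\le2/\sqrt n$ outside an event of exponentially small probability. By the Edgeworth expansion for lattice distributions, $\p(|t_n^*(0)|\ge z)\ge\alpha+c_\alpha/\sqrt n$ for infinitely many $n$, where $c_\alpha>0$.

\section{Proofs}

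We use two known inequalities.

The first follows from Lieb's concavity theorem \cite{Li}; see \cite{Tr}, Corollary 3.3. If $H$ is a fixed symmetric matrix and $W$ is a random negative semi-definite one, then $\E\tr\exp(H+W)\le\tr\exp(H+\ln\E e^W)$. Applying this $n$ times to independent copies $W_i$ of $W$ gives
\begin{equation}\label{lieb}
\E\tr\exp\Big(H+\sum_{i=1}^nW_i\Big)\le\tr\exp\big(H+n\ln\E e^{W}\big).
\end{equation}

The second is the Berry--Esseen inequality for self-normalised sums \cite{BG,Sh05}. If $\eta,\eta_1,\dots,\eta_n$ are i.i.d., $\E\eta=0$ and $0<\E|\eta|^3<\infty$, then
\begin{equation}\label{BE}
\sup_x\Big|\p\Big(\sum\eta_i\Big/\Big(\sum\eta_i^2\Big)^{1/2}\ge x\Big)-\Phi_c(x)\Big|\le C\,\frac{n\E|\eta|^3}{(n\E\eta^2)^{3/2}}\,.
\end{equation}
Here and below $C$ denotes absolute constants.

Note that $1/g(t)=t+t/(e^t-1)=t/2+(t/2)\coth(t/2)$. The function $t/(e^t-1)$ decreases, and $(t/2)\coth(t/2)$ increases on $(0;\infty)$. Hence
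\begin{equation}\label{lip}
t/2\le1/g(s+t)-1/g(s)\le t\qquad(s,t\ge0).
\end{equation}

\pr of Proposition \ref{P1}.

{\it The subspace.} For each dimension the supremum of $\p(X\in U)$ is attained. Indeed, if it is positive, then the members of a maximising sequence eventually meet a fixed ball. A subsequence therefore converges to an affine subspace of the same dimension, which is a maximiser by Fatou's lemma. So $U$ exists. Since $f(U)\ge f(\R^d)$,
\begin{equation}\label{U1}
\p(X\in U)\ge1-(d-k)b>kb .
\end{equation}
By the minimality of $k$, every non-empty proper affine subspace $U'\subset U$ obeys
\begin{equation}\label{U2}
\p(X\in U\setminus U')>(k-\dim U')\,b .
\end{equation}

{\it Existence.} We may assume that $k\ge1$. Identify $U$ with $\R^k$, and let $\nu$ be the restriction of the law of $X$ to $U$. For $x\in\R^k$ write $\tilde x=(1,x)$. Given $\theta\in\R^k$ and a positive definite $k\times k$ matrix $\Omega$, consider the positive definite quadratic form
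$$ Q(x_0,x)=sx_0^2+(x-x_0\theta)^{\top}\Omega\,(x-x_0\theta) $$
on $\R^{1+k}$. Its determinant is $s\det\Omega$. Put $G(t)=\int_0^tg(v)\,dv$ and
$$ J(\theta,\Omega)=\int\big[G(Q(\tilde x))-G(|\tilde x|^2)\big]\,d\nu-b\ln\det Q . $$
Since $tg(t)\le1$, the integrand and its derivatives with respect to $Q$ are bounded in $x$, locally uniformly in $Q$. So $J$ is finite and differentiable. At a point of minimum
$$ \int g(Q(\tilde x))(x-\theta)\,d\nu=0,\qquad \int g(Q(\tilde x))(x-\theta)(x-\theta)^{\top}d\nu=b\,\Omega^{-1}, $$
which is (\ref{M}) with $B=\Omega^{1/2}$. It remains to show that the minimum is attained.

The function $G(t)-\ln t$ is bounded for $t\ge\min(s,1)$, and $Q(\tilde x)\ge s$. Hence
$$ J=\int\ln\big(Q(\tilde x)/|\tilde x|^2\big)\,d\nu-b\sum_{j=0}^k\ln\gamma_j+O(1) $$
uniformly in $(\theta,\Omega)$, where $\gamma_0\ge\dots\ge\gamma_k$ are the eigenvalues of $Q$.

Suppose that $\ell:=\max_j|\ln\gamma_j|\to\infty$ along a minimising sequence. Passing to a subsequence, we may assume that $\ell^{-1}\ln\gamma_j\to\tau_j$ and that the orthonormal eigenvectors converge to $v_0,\dots,v_k$. The numbers $\tau_0\ge\dots\ge\tau_k$ are not all zero. Also $\tau_k\le0$, because $\gamma_k\le Q(1,\theta)=s$.

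Let $j(x)$ be the least $j$ such that $\langle v_j,\tilde x\rangle\ne0$. The functions $\ell^{-1}\ln(Q(\tilde x)/|\tilde x|^2)$ are bounded below by $-1$. Their lower limit is at least $\tau_{j(x)}$ by the spectral decomposition of $Q$, and at least $0$ since $Q(\tilde x)\ge s$. Fatou's lemma and summation by parts yield
\begin{align*}
\liminf J/\ell&\ge\int\tau^+_{j(x)}\,d\nu-b\sum_{j=0}^k\tau_j\\
&=\sum_{i=1}^k(\tau_{i-1}^+-\tau_i^+)\big(\nu\{j(x)<i\}-ib\big)+b\sum_{j=0}^k\tau_j^- .
\end{align*}
The set $\{j(x)\ge i\}$ is either empty or an affine subspace of dimension $k-i$. Therefore $\nu\{j(x)<i\}>ib$ by (\ref{U1}) and (\ref{U2}). The right-hand side is thus positive, so $J\to\infty$, a contradiction.

Hence along a minimising sequence $Q$ stays in a compact set of positive definite forms. Since $\Omega$ and $\theta$ are continuous functions of $Q$, the minimum is attained.

{\it Trimming.} Let $\theta$ be any $(b,s)$-centre. Put
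\begin{equation}\label{w}
w=g(s+|Y|^2)/g(s)\ \text{ if }X\in U,\qquad w=0\ \text{ otherwise}.
\end{equation}
Then $w|X|$ is bounded, and $\E\,w(X-\theta)=0$ by (\ref{M}). If $X\in U$, then (\ref{lip}) gives
$$ 0\le1-w=g(s+|Y|^2)\big(1/g(s+|Y|^2)-1/g(s)\big)\le g(s+|Y|^2)\,|Y|^2 . $$
Taking the trace in (\ref{M}) and using (\ref{U1}), we get
\begin{equation}\label{Ew}
\E w\ge\p(X\in U)-kb\ge1-db .
\end{equation}
So $\theta$ is a $db$-trimmed mean.

Define the vector $Z\in\R^{1+k}$ by $Z=(\sqrt s,Y)$ if $X\in U$, and $Z=0$ otherwise. Relations (\ref{M}) and (\ref{Ew}) show that
\begin{equation}\label{diag}
\E\,g(|Z|^2)ZZ^{\top}=\diag(\beta,b,\dots,b),\qquad \beta=sg(s)\,\E w\ge(1-e^{-s})(1-db).
\end{equation}
Below $e_0=(1,0,\dots,0)\in\R^{1+k}$.

{\it Uniqueness.} Assume that $(1-e^{-s})(1-db)\ge b$. Then $\beta\ge b$, and $f_*:=\max f\ge1-db>b$.

Let $U,U_1$ be maximisers of dimension $k$, and let $U_2$ be the affine hull of their union. If they were disjoint, then $\dim U_2\le2k+1$ and $f(U_2)\ge2f_*-b>f_*$, which is impossible. So they intersect, and $f(U\cap U_1)+f(U_2)\ge2f_*$. Thus $U\cap U_1$ is a maximiser too, whence $U=U_1$.

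Let $k\ge1$, and let $(\theta,B)$ and $(\theta_1,B_1)$ solve (\ref{M}). Denote by $J_0$ and $J_1$ the values of $J$ at $(\theta,B^{\top}B)$ and $(\theta_1,B_1^{\top}B_1)$. There is an invertible matrix $\Gamma$ with first row $e_0^{\top}$ that maps $(\sqrt s,B(x-\theta))$ to $(\sqrt s,B_1(x-\theta_1))$ for all $x\in U$. Write $\Gamma^{\top}\Gamma=e^M$ with $M$ symmetric. Since $\Gamma^{\top}e_0=e_0$, we have $e_0^{\top}e^{-M}e_0=1$. By Jensen's inequality, $e_0^{\top}Me_0\ge0$.

Consider the function
$$ h(t)=\E\big[G(Z^{\top}e^{tM}Z)-G(|Z|^2)\big]-bt\tr M . $$
We have $h(0)=0$ and $h(1)=J_1-J_0$. By (\ref{diag}), $h'(0)=(\beta-b)\,e_0^{\top}Me_0\ge0$.

The function $v\mapsto G(e^v)$ is increasing and strictly convex. If $Z\ne0$, then $t\mapsto\ln(Z^{\top}e^{tM}Z)$ is convex, and it is not constant on any interval unless $MZ=0$. Suppose that $M\ne0$. Then $\p(MZ\ne0)>0$ by (\ref{diag}), so $h$ is strictly convex and $J_1>J_0$. By symmetry $J_0>J_1$, a contradiction.

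Hence $\Gamma$ is orthogonal. Then $\Gamma e_0=e_0$, which means that $B_1(\theta-\theta_1)=0$. Thus $\theta_1=\theta$.\done

\pr of Theorem \ref{T2}. Let $Y_i,Z_i$ be constructed from $X_i$ as above. Put $H=s(n-y)\,e_0e_0^{\top}$.

Suppose that $R_n(\theta)\ge y$. By (\ref{R}), there is $c\in\R^d$ such that
$$ \sum_{i=1}^n(1-\langle c,X_i-\theta\rangle)^2\le n-y . $$
Choose $c_1\in\R^k$ such that $\langle c,x-\theta\rangle=\langle c_1,B(x-\theta)\rangle$ on $U$, and let $v=(1,-\sqrt s\,c_1)$. Then $\langle v,Z_i\rangle=\sqrt s\,(1-\langle c,X_i-\theta\rangle)$ if $X_i\in U$, and $\langle v,Z_i\rangle=0$ otherwise. Therefore
$$ \sum_{i=1}^n\langle v,Z_i\rangle^2\le s(n-y)=v^{\top}Hv . $$
So the matrix $H-\sum_iZ_iZ_i^{\top}$ has a non-negative eigenvalue, and the trace of its exponential is at least $1$.

Note that $\exp(-ZZ^{\top})=I-g(|Z|^2)ZZ^{\top}$. By (\ref{diag}),
$$ \E\exp(-ZZ^{\top})=\diag(1-\beta,1-b,\dots,1-b). $$
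Markov's inequality and (\ref{lieb}) now give
$$ \p(R_n(\theta)\ge y)\le\E\tr\exp\Big(H-\sum_{i=1}^nZ_iZ_i^{\top}\Big)\le e^{s(n-y)}(1-\beta)^n+k(1-b)^n . $$
Finally, $k\le d$, and (\ref{diag}) yields
$$ e^s(1-\beta)\le e^s-(e^s-1)(1-db)=1+db(e^s-1). $$
This proves (\ref{ineq}).\done

The lower bounds rest on the following lemma.

\begin{lemma}\label{L6}
Let $X$ have distribution (\ref{ex}), and let $N_j$ be the number of observations equal to $e_j$. If $1\le m\le d$ and $y\le n$, then
$$ \inf_{a\in\R^d}\p(R_n(a)\ge y)\ge\min\Big\{\p\Big(\min_{j\le m}N_j=0\Big);\ \p(N_m+\dots+N_d\ge y)\Big\}. $$
\end{lemma}

\pr of Lemma \ref{L6}. The r.v.s $N_1,\dots,N_d$ are exchangeable. If $a_j\ne0$ and $N_j=0$, take $c=-e_j/a_j$ in (\ref{R}). Then $\langle c,X_i-a\rangle=1$ for all $i$, so $R_n(a)=n$. This settles the case where $a$ has at least $m$ non-zero coordinates.

Otherwise the set ${\cal J}=\{j:a_j=0\}$ has at least $d-m+1$ elements. Take $c=\sum_{j\in{\cal J}}e_j$. Then $\langle c,X_i-a\rangle$ is the indicator of the event $X_i\in\{e_j:j\in{\cal J}\}$. Hence $R_n(a)\ge\sum_{j\in{\cal J}}N_j$.\done

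\pr of Theorem \ref{T3}. Put $p=y/n$, and let $b$ be the root of (\ref{root}). Define $s>0$ by
$$ e^s=\frac{p(1-db)}{(1-p)\,db}\,. $$
The last term in (\ref{ineq}) then equals $e^{-nK(p,db)}=(1-b)^n=e^{-n\Lambda_d(p)}$. This gives the upper bound.

For the lower bound apply Lemma \ref{L6} with $m=1$. The first probability is $(1-b)^n$. The second is at least
$$ \binom ny(db)^y(1-db)^{n-y}=\binom nyp^y(1-p)^{n-y}\,e^{-nK(p,db)} . $$
It remains to use the inequality $\binom nyp^y(1-p)^{n-y}\ge(8y(1-p))^{-1/2}$ (\cite{Ash}, Lemma 4.7.1).\done

\pr of Theorem \ref{T4}. Put $\ell=\ln((d+1)/\alpha)$. If $\ell<n/d$, the upper bound follows from (\ref{kappa}) with $\lambda=\ell$. Otherwise it is trivial, since $R_n\le n<\kappa_d\ell$.

To prove the lower bound, fix $\ve\in(0;1)$ and put $\lambda=(1-\ve)\ell$, $b=\lambda/n$. As $n\to\infty$, the r.v.s $N_j$ converge jointly to independent Poisson r.v.s $\pi_j$ with parameter $\lambda$. By Lemma \ref{L6}, $\liminf_ny_{n,d}(\alpha)\ge y$ provided that for some $m$
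\begin{equation}\label{two}
1-(1-e^{-\lambda})^m>\alpha,\qquad \p(\pi_m+\dots+\pi_d\ge y)>\alpha .
\end{equation}
Note that $\ell\to\infty$. Passing to subsequences, we may assume that either $d$ is fixed or $d\to\infty$.

If $d$ is fixed, take $m=1$ and $y=\kappa_d\lambda$. The first quantity in (\ref{two}) is $e^{-\lambda}$. By Cram\'er's theorem, the second is
$$ \exp\big(-d\lambda(u_d\ln u_d-u_d+1)(1+o(1))\big)=e^{-\lambda(1+o(1))}. $$
Both eventually exceed $\alpha=(d+1)e^{-\ell}$.

If $d\to\infty$, take $m=\lceil\ve d\rceil$ and $y=(1-\ve)^2d\lambda$. Eventually $me^{-\lambda}\ge\ve\alpha e^{\ve\ell}/2\ge2\alpha$, so the first quantity is at least $1-e^{-2\alpha}>\alpha$. The sum $\pi_m+\dots+\pi_d$ is a Poisson r.v.\ with parameter at least $(1-\ve)d\lambda\to\infty$, so the second quantity tends to $1$. Recall that $\kappa_d\sim d$.

In both cases it remains to let $\ve\to0$.\done

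\pr of Theorem \ref{T5}. The idea is that large observations bias the statistic when they happen to be absent from the sample, but the probability of their absence is small enough to compensate for the bias.

We write $t^*=t_n^*(\theta)$ and $P=\p(|t^*|\ge\hat c)$. The constant $A$ is taken large enough; the constants $C$ do not depend on it. We may assume that $\lambda^2\delta\le1/A$. Since $\Phi_c(z)\le e^{-z^2/2}/2$, we have $z^2\le2\ln(1/\alpha)$. Hence
\begin{equation}\label{large}
32(1+z)\le\sqrt\lambda\le\sqrt n,\qquad e^{1-\lambda/32}+18e^{-\lambda}\le\alpha .
\end{equation}
By (\ref{kappa}),
\begin{equation}\label{fall}
\p(t^{*2}\ge e\lambda)\le2e^{-\lambda}.
\end{equation}

{\it Step 1: recentring.} By H\"older's inequality, $L_n\ge n^{-1/2}$. Hence, if $L_n\le\delta$, then
\begin{align}
\sum|X_i-\theta|^3&\le4\sum|X_i-\hat X|^3+4n|\hat X-\theta|^3\nonumber\\
&\le4\delta\big((n\hat\sigma_n^2)^{3/2}+(n(\hat X-\theta)^2)^{3/2}\big)\le4\delta\Big(\sum(X_i-\theta)^2\Big)^{3/2},\label{rec}
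\end{align}
and the last sum is positive.

Suppose that $U=\{\theta\}$. Then $\p(X\ne\theta)\le\lambda/n$ by (\ref{U1}). By (\ref{rec}) and H\"older's inequality, $L_n\le\delta$ is possible only if at least $(4\delta)^{-2}$ observations differ from $\theta$. Markov's inequality and (\ref{fall}) give $P\le16\lambda\delta^2+2e^{-\lambda}$, and (\ref{gen}) follows.

From now on $U=\R$. Let $Y_i=B(X_i-\theta)$, $V^2=\sum Y_i^2$, and let $w$ be given by (\ref{w}). Since $1/2<g(1)<1$, inequality (\ref{lip}) shows that $1+Y^2/4\le1/w\le1+Y^2$. By (\ref{M}), $n\E wY^2=\lambda/g(1)\in[\lambda;2\lambda]$. Therefore
\begin{equation}\label{facts}
\E wY=0,\quad |wY|\le1,\quad 0\le1-w\le Y^2,\quad \lambda/4\le n\E\min(Y^2,1)\le4\lambda .
\end{equation}

{\it Step 2: samples that pass the check.} Put $\Delta=256\,\delta\lambda^{3/2}\le1$ and
$$ D_0=\Big\{\sum|Y_i|^3\le\Delta\Big\}. $$
The r.v.\ $\xi=\sum\min(Y_i^2,\lambda\delta)$ has mean at most $4\lambda$ and variance at most $4\lambda^2\delta$. By Chebyshev's inequality, $\p(\xi>8\lambda)\le\delta$.

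Suppose that $\xi\le8\lambda$ and $L_n\le\delta$. At most $8/\delta$ of the $Y_i^2$ exceed $\lambda\delta$. Applying H\"older's inequality and (\ref{rec}) to those terms, we get
$$ V^2\le\xi+(8/\delta)^{1/3}(4\delta)^{2/3}V^2\le8\lambda+V^2/2 . $$
So $V^2\le16\lambda$, and $D_0$ occurs by (\ref{rec}). Thus
\begin{equation}\label{pass}
\p(\{L_n\le\delta\}\setminus D_0)\le\delta .
\end{equation}

Denote
$$ \mu=n\p(|Y|^3>\Delta),\qquad \rho=n\E\min(|Y|^3/\Delta,1). $$
Since $e^{-v}\le1-v/2$ on $[0;1]$,
$$ \p(D_0)\le e\,\E\exp\Big(-\sum\min(|Y_i|^3/\Delta,1)\Big)\le e^{1-\rho/2}. $$
If $\rho\ge\lambda/16$, then $P\le\delta+e^{1-\lambda/32}+2e^{-\lambda}\le\alpha+\delta$, and we are done. So we assume that $\rho<\lambda/16$. Then
\begin{equation}\label{small}
\mu\le\lambda/16,\qquad n\E\big[|Y|^3;\,|Y|^3\le\Delta\big]\le\lambda\Delta/16 .
\end{equation}

Let $D=\{\max_i|Y_i|^3\le\Delta\}$. Then $D\supset D_0$ and $\p(D)\le e^{-\mu}$. Since $z^2\le e\lambda$, (\ref{pass}) gives
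\begin{equation}\label{split}
P\le\delta+e^{-\mu}\,\p(|t^*|\ge z\mid D)+\p(D^c,\ t^{*2}\ge e\lambda).
\end{equation}

{\it Step 3: no large observations.} Given $D$, the r.v.s $Y_i$ are i.i.d. We write $\p'$ and $\E'$ for the conditional probability and expectation, and put $m=\E'Y_1$, $\eta_i=Y_i-m$. Since $\E wY=0$,
$$ \E\big[Y;\,|Y|^3\le\Delta\big]=\E\big[(1-w)Y;\,|Y|^3\le\Delta\big]-\E\big[wY;\,|Y|^3>\Delta\big]. $$
Note that $\p(|Y|^3\le\Delta)\ge1/2$. From (\ref{facts}) and (\ref{small}) we derive
\begin{gather*}
n|m|\le2\mu+\lambda\Delta/8\le\lambda/4,\\
n\E'\eta_1^2\ge\lambda/4-\mu-nm^2\ge\lambda/8,\qquad n\E'|\eta_1|^3\le8n\E'|Y_1|^3\le\lambda\Delta .
\end{gather*}
In particular, the right-hand side of (\ref{BE}) for these r.v.s is at most $C\lambda\delta$.

Let $V_\eta^2=\sum\eta_i^2$. Its terms lie in $[0;4\Delta^{2/3}]$ and its mean is at least $\lambda/8$. By Chernoff's bound for the lower tail,
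$$ \p'(V_\eta^2<\lambda/16)\le\exp\big(-\lambda/(256\Delta^{2/3})\big)=\exp\big(-256^{-5/3}\delta^{-2/3}\big)\le C\delta . $$

Suppose that $|t^*|\ge z$ and $V_\eta^2\ge\lambda/16$. As $V\ge V_\eta-\sqrt n\,|m|$ and $z\le\sqrt n$,
$$ \Big|\sum\eta_i\Big|\Big/V_\eta\ge z-2n|m|/V_\eta\ge z-16\mu/\sqrt\lambda-256\lambda^2\delta . $$
Applying (\ref{BE}) to $\{\eta_i\}$ and to $\{-\eta_i\}$, we obtain
$$ \p'(|t^*|\ge z)\le2\Phi_c\big(z-16\mu/\sqrt\lambda\,\big)+C\lambda^2\delta . $$
The function $\Phi'/\Phi_c$ is increasing, and its value at $z$ is at most $1+z$. Hence $\Phi_c(z-v)\le e^{(1+z)v}\Phi_c(z)$ for $v\ge0$. In view of (\ref{large}),
\begin{equation}\label{clean}
e^{-\mu}\,\p'(|t^*|\ge z)\le\alpha e^{-\mu/2}+C\lambda^2\delta .
\end{equation}

{\it Step 4: at least one large observation.} By (\ref{R}), deleting one observation decreases $R_n(\theta)=t^{*2}$ by at most $1$. Theorem \ref{T2} applies, with the same $\theta$, to samples of size $n-1$. Summing over the position of a large observation and using independence, we get
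$$ \p(D^c,\ t^{*2}\ge e\lambda)\le\mu\,\p(R_{n-1}(\theta)\ge e\lambda-1)\le2\mu e^{1-\lambda}. $$
Together with (\ref{fall}) and (\ref{large}), this yields
\begin{equation}\label{dirty}
\p(D^c,\ t^{*2}\ge e\lambda)\le6e^{-\lambda}\min(\mu,1)\le\alpha\min(\mu,1)/3\le\alpha(1-e^{-\mu/2}).
\end{equation}
Substituting (\ref{clean}) and (\ref{dirty}) into (\ref{split}), we arrive at $P\le\alpha+C\lambda^2\delta$.\done

{\bf Conclusion}. With the critical value $\sqrt{e\ln(2/\alpha)}$ for $|t_n^*|$, the $T$-test has level $\alpha$ for every distribution, as a test for a mean from which a mass of at most $n^{-1}\ln(2/\alpha)$ has been trimmed. Neither the critical value nor the trimmed mass can be reduced by a constant factor as $\alpha\to0$. The same holds for the critical value $\kappa_d\ln((d+1)/\alpha)$ of Hotelling's test.

If the aim is to control the type-I error for such a centre, a generalised $T$-test does not need a long list of approximating distributions. Two critical values suffice: the normal one if the sample Lyapunov ratio is small, and the one given by (\ref{main}) otherwise.

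Two quantitative problems remain open. Theorem \ref{T3} determines $\alpha_{n,d}(y)$ only up to the factor $(d+1)\sqrt{8y}$, so the exact universal critical values at conventional levels are unknown. The constant $A$ produced by the proof of Theorem \ref{T5} is too large for practical use, and a good numerical value would be of interest.

\end{document}
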